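\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\numberwithin{table}{section}
\numberwithin{theorem}{section}
\spnewtheorem{Lem}[theorem]{Lemma}{\bfseries}{\itshape}
\spnewtheorem*{Pf}{Proof}{\bfseries}{\upshape}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\EPR}{\mathrm{EPR}}
\newcommand{\TSP}{\mathrm{TSP}}
\newcommand{\STHGP}{\mathrm{STHGP}}
\newcommand{\STGP}{\mathrm{STGP}}
\newcommand{\parent}{\operatorname{par}}
\newcommand{\stir}[2]{\genfrac{\{}{\}}{0pt}{}{#1}{#2}}

\begin{document}
\title{A Short Derivation of Warme's Strength Indicators for Subtour Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Derivation of Warme's Strength Indicators}
\institute{}
\maketitle

\begin{quotation}
\noindent Simplify, simplify.\\
\hspace*{\fill}Henry David Thoreau (1817--1862)
\end{quotation}

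\begin{abstract}
Warme found closed forms for two strength indicators, the extreme point
ratio (EPR) and the weak centroid distance (CD), of the subtour
inequalities of the spanning tree in hypergraph polytope. We obtain both
from one elementary count. Root a random tree outside the subtour and
condition on the way its edges partition the other vertices. The slack of
the inequality is then binomial. Its chance of vanishing gives EPR, and
its mean gives CD. The proof is self-contained and uses no generating
functions or Lagrange inversion. It also reduces Warme's triple sum for
EPR to a single mixed Poisson moment.

The formulae for ordinary spanning trees are a special case. A separate
short argument proves Warme's 348-term formula for the 3-toothed combs of
the traveling salesman polytope without computer algebra.

\keywords{Integer programming \and Hypertree \and Subtour inequality
\and Extreme point ratio \and Centroid distance}

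\smallskip\noindent
{\bf Mathematics Subject Classification (2020):} 90C57, 90C27, 05C30
\end{abstract}

\section{Introduction}

Facets of the same polytope can differ greatly in their usefulness as
cutting planes. Warme~\cite{Warme} studies two numbers meant to predict
this difference: the fraction of extreme points lying on the facet (EPR),
and its distance from the average extreme point (CD). He traces the first
to Naddef and Rinaldi and the second to Queyranne. His central result is
the evaluation of both for the subtours of the spanning tree in hypergraph
polytope, stated below as Theorems~\ref{th:epr} and~\ref{th:cd}. Our
purpose is to prove it more simply.

Three lines of earlier work bear on the proof:
\begin{enumerate}
\item Warme's own derivation, the only one we know. It begins with a
 recurrence and a functional equation due to W.~D.~Smith. Two Lagrange
 inversions then count all trees and the trees through a given edge. EPR
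 comes from a decomposition into subtrees attached at vertices and at
 edges. CD comes from a separate calculation, which sums over the
 coordinates of the centroid with the help of four summation lemmas.
\item The enumeration of hypertrees, which goes back to
 Husimi~\cite{Husimi}; see Gessel and Kalikow~\cite{GK}. Closest to our
 method is Bacher~\cite{Bacher1,Bacher2}, who describes a rooted hypertree
 by its \emph{Pr\"ufer partition} and a parent for each block. He counts
 the trees with a given partition by means of two codes, one credited to
 Selivanov and one based on merging blocks. We borrow the description and
 the idea of merging, but need neither code.
\item Cayley's formula for rooted forests and its weighted
 versions~\cite{Moon,Pitman1}. Lemma~\ref{lem:forest} is one of these. We
 prove it for completeness and claim no novelty for it.
\end{enumerate}
The known counts in items 2 and 3 could replace Warme's Lagrange
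inversions, but would leave both of his subtour calculations in place.
What we add is the following:
\begin{itemize}
\item One double count (Lemma~\ref{lem:slack}) from which both subtour
 indicators follow, without finding the coordinates of the centroid.
\item A shorter expression for EPR, with a proof that it equals Warme's.
\item A four-point formula for CD on the traveling salesman polytope. It
 replaces the symbolic solution of a $9\times36$ and a $27\times27$ linear
 system outlined in~\cite{Warme} for combs.
\end{itemize}

Sections~\ref{sec:notation} and~\ref{sec:indicators} fix terminology, and
Section~\ref{sec:summary} previews the results.
Section~\ref{sec:tsp} treats combs and is not used afterwards.
Section~\ref{sec:sthgp} contains the main proof, and
Section~\ref{sec:stgp} specializes it to graphs.
Section~\ref{sec:validation} checks small cases, and
Section~\ref{sec:conclusion} closes the paper.

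\section{Notation and Definitions}
\label{sec:notation}

\noindent{\bf Hypergraphs:}
Throughout, $V$ is a set of $n$ vertices. An edge is a subset of $V$ with
at least two elements. The \emph{incidence graph} of a set $T$ of edges is
the bipartite graph on $V\cup T$ that joins each edge to its members. We
call $T$ a (spanning) \emph{tree} if its incidence graph is a tree. This
is the same as being connected and acyclic in the sense of~\cite{Warme}.

\medskip\noindent{\bf Partitions:}
A partition $\pi$ has $|\pi|$ blocks, all non-empty. The number of
partitions of an $m$-set into $i$ blocks is $\stir{m}{i}$. We write
$(y)_i=y(y-1)\cdots(y-i+1)$ and $0^0=1$. Sorting the maps from an $m$-set
to a $y$-set by their partition into fibers gives
$y^m=\sum_i\stir{m}{i}(y)_i$.

\medskip\noindent{\bf Poisson Variables:}
$X_\lambda$ denotes a Poisson variable of mean $\lambda$. For a polynomial
$f$, shifting the summation index by $i$ gives the first of the following
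standard identities, and the expansion of $y^m$ then gives the second:
\begin{align}
\Ex[(X_\lambda)_i\,f(X_\lambda)]&=\lambda^i\,\Ex[f(X_\lambda+i)],
 \label{eq:shift}\\
\Ex[X_\lambda^m\,f(X_\lambda)]&=\sum_i\stir{m}{i}\lambda^i\,
 \Ex[f(X_\lambda+i)]. \label{eq:power}
\end{align}
The case $f=1$ is Touchard's formula (see~\cite{Pitman2}):
\begin{equation}\label{eq:touchard}
\Ex[X_\lambda^m]=\sum_{\pi}\lambda^{|\pi|},
\qquad\text{summed over the partitions of an $m$-set.}
\end{equation}

\noindent{\bf Subset Sums:}
The size of a uniformly random subset of an $m$-set has mean $m/2$ and
variance $m/4$. Hence, with $A$ running over these subsets,
\begin{align*}
b(m)&:=\textstyle\sum_A|A|=m2^{m-1},\\
d(m)&:=\textstyle\sum_{A\ne\emptyset}(|A|-1)=1+m2^{m-1}-2^m,\\
\alpha(m)&:=\textstyle\sum_{A\ne\emptyset}(|A|-1)^2=(m^2-3m+4)2^{m-2}-1.
\end{align*}

\section{Strength Indicators}
\label{sec:indicators}

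Consider a valid inequality for a polytope $P$, with hyperplane
$a\cdot x=a_0$, where $a\cdot x$ is not constant on $P$. Let
$\sigma=|a_0-a\cdot x|$ be its \emph{slack} at a uniformly random extreme
point $x$. The \emph{extreme point ratio} is $\EPR=\Pr(\sigma=0)$.

The \emph{centroid} $C$ is the average extreme point. The \emph{weak
centroid distance} $d_w$ is the distance from $C$ to the intersection of
the hyperplane with the affine hull of $P$. This is the distance computed
in the proofs of~\cite{Warme}, and CD always refers to it here. Let $L$ be
the linear space parallel to the affine hull, and $\hat a$ the orthogonal
projection of $a$ on $L$. Since $a\cdot y=\hat a\cdot y$ for $y\in L$, and
$a_0-a\cdot x$ does not change sign on $P$,
\begin{equation}\label{eq:cd}
d_w=\frac{|a_0-a\cdot C|}{\|\hat a\|}=\frac{\Ex[\sigma]}{\|\hat a\|}.
\end{equation}
When the affine hull is a hyperplane with normal $c$,
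\begin{equation}\label{eq:proj}
\hat a=a-\frac{a\cdot c}{c\cdot c}\,c,
\qquad
\|\hat a\|^2=a\cdot a-\frac{(a\cdot c)^2}{c\cdot c}.
\end{equation}

\section{Summary of Results}
\label{sec:summary}

Table~\ref{tab:summary} displays the main argument for a subtour $S$ of
$k$ vertices. A tree rooted outside $S$ determines a partition of the
non-root vertices. The first row describes the trees with a given
partition, $i$ of whose blocks meet $S$. The second row is its average
over all trees; here $X_k$ and $X_{n-k}$ are independent, and
\begin{equation}\label{eq:t}
t(n,k)=\Ex[X_n(X_n+1)^{n-2}]-\Ex[X_n^k(X_n+1)^{n-k-1}].
\end{equation}
The third row is the first for the partition into singletons.

\begin{table}[ht]
\centering
\caption{Slack of a $k$-vertex subtour}\label{tab:summary}
\renewcommand{\arraystretch}{2.4}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{|l|c|c|}\hline
Trees & $\Pr(\sigma=0)$ & $\Ex[\sigma]$\\ \hline
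Given partition & $(k/n)^{i-1}$ & $(i-1)(1-k/n)$\\
All &
$\dfrac{n\,\Ex[X_k^k(X_k+X_{n-k})^{n-k-1}]}{k\,\Ex[X_n^{n-1}]}$ &
$\dfrac{(n-k)\,t(n,k)}{\Ex[X_n^{n-1}]}$\\
Ordinary & $(k/n)^{k-1}$ & $(k-1)(1-k/n)$\\ \hline
\end{tabular}
\end{table}

We also recover Warme's formulae for hypergraph non-negativity
inequalities, subtour angles and combs. His proofs for the non-negativity
and subtour inequalities of the traveling salesman polytope are already
brief, and we do not revisit them.

\section{Traveling Salesman Polytope: $\TSP(n)$}
\label{sec:tsp}

$\TSP(n)$ is the convex hull of the incidence vectors of the tours of
$K_n$. Let $x(\delta(U))$ be the sum of $x_e$ over the edges with exactly
one end in $U$. The affine hull is defined by the degree equations
$x(\delta(v))=2$~\cite{GP}, so by symmetry $C_e=2/(n-1)$.

Fix edge weights $a$. Any four vertices have three perfect matchings. If
these have weights $M_1,M_2,M_3$, put
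\[
\kappa=\tfrac12\left[(M_1-M_2)^2+(M_2-M_3)^2+(M_3-M_1)^2\right].
\]

\begin{Lem}\label{lem:four}
For $n\ge4$, the sum of $\kappa$ over all 4-subsets of $V$ is
$\binom{n-1}{2}\|\hat a\|^2$.
\end{Lem}
\begin{Pf}
The entries of $a-\hat a$ have the form $y_u+y_v$, which contributes
equally to the three matchings. We may therefore assume $a=\hat a$, so
that $a(\delta(v))=0$ for all $v$. Let $Q=\|a\|^2$, and let $N$ and $D$ be
the sums of $a_ea_f$ over unordered pairs of adjacent and of disjoint
edges, respectively. Then
\[
0=\sum_v a(\delta(v))^2=2Q+2N,\qquad
0=\Big(\sum_e a_e\Big)^2=Q+2N+2D,
\]
so $N=-Q$ and $2D=Q$. Expanding $\kappa$ and counting the 4-sets in which
each product occurs gives
$\sum\kappa=\binom{n-2}{2}Q-(n-3)N+2D=\binom{n-1}{2}Q$.
\qed
\end{Pf}

\subsection{CD for 3-Toothed Combs}

A comb has a handle $H$ and disjoint teeth $T_1,T_2,T_3$, each meeting
both $H$ and its complement. Modulo the degree equations, its inequality
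is
\[
a\cdot x:=x(\delta(H))+\sum_{i=1}^3x(\delta(T_i))\ge10 .
\]
Thus $a_{uv}$ is the number of these four sets that separate $u$ from $v$.

\begin{theorem}[Warme]
Let $A=\sum_ea_e-5(n-1)$, and let $B$ be the sum of $\kappa$ over all
4-subsets of $V$. The comb has
\[
d_w^2=\frac{2(n-2)A^2}{(n-1)B}.
\]
\end{theorem}
\begin{Pf}
We have $a\cdot C-10=2A/(n-1)$. Apply~\eqref{eq:cd} and
Lemma~\ref{lem:four}.
\qed
\end{Pf}

To see that $A$ and $B$ are the polynomials tabulated
in~\cite[Section~4]{Warme}, split $V$ into eight classes. Their sizes are
$b_i=|T_i\cap H|$ and $t_i=|T_i\setminus H|$, then $h$ for the rest of the
handle and $o$ for the rest of $V$. The weight $a$ vanishes within a class
and is constant between two classes. If class $u$ has size $z_u$, then
$\sum_ea_e=\sum_{\{u,v\}}a_{uv}z_uz_v$, which gives Warme's $A$. A 4-set
with three vertices in one class has $\kappa=0$. Sorting the other 4-sets
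by class gives
\begin{align*}
B={}&\sum_{\{u,v\}}a_{uv}^2\,(z_u)_2(z_v)_2
 +\sum_{u,\{v,w\}}\tfrac12(a_{uv}+a_{uw}-a_{vw})^2\,(z_u)_2\,z_vz_w\\
 &+\sum_{\{s,u,v,w\}}\kappa(s,u,v,w)\,z_sz_uz_vz_w,
\end{align*}
where the classes in each term are distinct. Table~\ref{tab:comb} lists
the non-zero coefficients. The three sums have 28, 126 and 54 non-zero
terms. Multiplying out $(z)_2=z^2-z$ adds $84+56$ monomials of lower
degree, and the result is Warme's list of 348 terms.

\begin{table}[ht]
\centering
\caption{Terms of $B$, up to the symmetry $b\leftrightarrow t$,
$h\leftrightarrow o$. The indices $i,j,k$ are distinct, and each distinct
product is taken once.}\label{tab:comb}
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{|c|l|}\hline
Coefficient & Products\\ \hline
1 & $(b_i)_2(t_i)_2,\ (b_i)_2(h)_2,\ (h)_2(o)_2$\\
4 & $(b_i)_2(b_j)_2,\ (b_i)_2(o)_2$\\
9 & $(b_i)_2(t_j)_2$\\ \hline
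2 & $(b_i)_2\cdot\{t_it_j,\ t_io,\ b_jb_k,\ b_jt_k,\ b_jh,\ b_jo,\ t_jh,\ ho\}$\\
2 & $(h)_2\cdot\{b_it_i,\ t_it_j,\ t_io\}$\\
8 & $(b_i)_2\cdot\{b_jt_j,\ t_jt_k,\ t_jo\}$\\ \hline
4 & $b_it_i\cdot\{b_jb_k,\ b_jt_k,\ b_jh,\ t_jh,\ ho\},\ \ b_it_jt_kh,\ \ b_it_jho$\\
12 & $b_it_ib_jt_j$\\ \hline
\end{tabular}
\end{table}

\section{Spanning Tree in Hypergraph Polytope: $\STHGP(n)$}
\label{sec:sthgp}

$\STHGP(n)$ is the convex hull of the incidence vectors of the trees on
$V$. Being 0--1 vectors, all of these are extreme. Fix $S\subset V$ with
$2\le k=|S|<n$. Its subtour inequality is
\begin{equation}\label{eq:subtour}
a\cdot x\le k-1,\qquad a_e=\max(|e\cap S|-1,\,0).
\end{equation}

We need two lemmas. Let a non-empty finite set $W$ be split into a set $R$
of \emph{roots} and the blocks of a partition $\pi$ of $W\setminus R$. A
\emph{parent map} gives each block $B$ a parent $\parent(B)\in W$. Draw an
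arrow from every element of $B$ to $\parent(B)$. The map is
\emph{acyclic} if there is no directed cycle or loop, that is, if the
arrows lead every element into $R$.

Once a parent $v\notin B$ has been chosen for $B$, we may \emph{merge} $B$
into the part containing $v$, whether that is $R$ or another block $B'$.
In the first case this deletes arrows that end at a root. In the second it
shortens the paths $u\to v\to\parent(B')$, $u\in B$, to single arrows.
Either way, a choice of the remaining parents is acyclic after the merge
exactly when it was acyclic before.

\begin{Lem}\label{lem:forest}
There are $|R|\,|W|^{|\pi|-1}$ acyclic parent maps.
\end{Lem}
\begin{Pf}
Put $\rho=|R|$ and $w=|W|$, and use induction on $m=|\pi|$. If $m=0$ then
$\rho=w$ and there is one map. Otherwise pick a block $B$, choose its
parent in $R$ or in another block, and merge. The count is
\[
\rho\cdot(\rho+|B|)\,w^{m-2}+(w-\rho-|B|)\cdot\rho\,w^{m-2}=\rho\,w^{m-1}.
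\tag*{\qed}
\]
\end{Pf}

Root the incidence graph of a tree at a vertex $v_0$. Each edge then
consists of its parent vertex and a non-empty block of children. These
blocks form a partition $\pi$ of $V\setminus\{v_0\}$, with an acyclic
parent map. Conversely, given $\pi$ and an acyclic parent map, join each
block to its members and to its parent. This produces a tree on
$V\cup\pi$ rooted at $v_0$, the incidence graph of the edges
$B\cup\{\parent(B)\}$. The two constructions are inverse
(compare~\cite[Proposition~4.1]{Bacher2}). So exactly $n^{|\pi|-1}$ trees
have partition $\pi$, and by~\eqref{eq:touchard} the number of trees is
\begin{equation}\label{eq:total}
\sum_\pi n^{|\pi|-1}=\frac1n\,\Ex[X_n^{n-1}].
\end{equation}

To study~\eqref{eq:subtour}, we take the root $v_0$ \emph{outside} $S$.

\begin{Lem}\label{lem:slack}
Let $\pi$ have $m$ blocks, of which $i$ meet $S$. For a uniformly random
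tree with partition $\pi$,
\[
\Pr(\sigma=0)=(k/n)^{i-1},\qquad \Ex[\sigma]=(i-1)(1-k/n).
\]
\end{Lem}
\begin{Pf}
Call a block \emph{internal} if it meets $S$ and has its parent in $S$,
and let $J$ be the number of internal blocks. A block $B$ meeting $S$
contributes $|B\cap S|-1$ to $a\cdot x$, and one more if it is internal.
Other blocks contribute nothing. Hence $a\cdot x=k-i+J$ and
$\sigma=i-1-J$. We claim that
\begin{equation}\label{eq:binomial}
\Ex\binom{J}{j}=\binom{i-1}{j}\Big(\frac kn\Big)^j\qquad(j\ge0).
\end{equation}

Select $j$ of the $i$ blocks meeting $S$, and let $R$ be the part of $S$
that they leave uncovered. Apply Lemma~\ref{lem:forest} to $W=S$ and the
traces of the selected blocks on $S$: there are $|R|\,k^{j-1}$ ways to
give these blocks parents in $S$ without creating a cycle. Merging them
one at a time leaves $m-j$ blocks and the single root $v_0$, because none
of these parents is $v_0$. So each choice extends to $n^{m-j-1}$ trees,
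and the selected blocks are all internal in $|R|\,k^{j-1}n^{m-j-1}$ trees.
Each vertex of $S$ lies in $R$ for $\binom{i-1}{j}$ selections, so the
sum of $|R|$ over all selections is $k\binom{i-1}{j}$. Dividing by
$n^{m-1}$ proves~\eqref{eq:binomial}.

The case $j=i$ shows that $J\le i-1$. The case $j=i-1$ therefore gives
$\Pr(\sigma=0)$, and the case $j=1$ gives $\Ex[\sigma]$.
\qed
\end{Pf}

Since binomial moments determine a bounded distribution,
\eqref{eq:binomial} says that $\sigma$, given $\pi$, is binomial with
parameters $i-1$ and $1-k/n$. It remains to sum over $\pi$. In these sums
$m$ and $i$ keep their meaning from Lemma~\ref{lem:slack}.

\subsection{EPR for Subtours}

\begin{theorem}\label{th:epr}
Let $Y$ and $Z$ be independent Poisson variables of means $k$ and $n-k$.
The subtour inequality~\eqref{eq:subtour} has
\[
\EPR=\frac{n\,M}{k\,\Ex[X_n^{n-1}]},\qquad M=\Ex[Y^k(Y+Z)^{n-k-1}].
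\]
Equivalently, in Warme's form,
\begin{equation}\label{eq:triple}
M=\frac1{n-k}\sum_{i=0}^{k-1}\stir{k-1}{i}k^i
 \sum_{j=1}^{n-k}\binom{n-k}{j}j\,\Ex[Z^{n-k-j}]
 \sum_{p=0}^j\binom jp\Ex[Y^p]\,i^{j-p}.
\end{equation}
\end{theorem}
\begin{Pf}
By Lemma~\ref{lem:slack}, the number of trees with $\sigma=0$ is
$\frac1k\sum_\pi k^in^{m-i}$. Put $X=Y+Z$, a Poisson variable of mean $n$.
The product $Y^kX^{n-k-1}$ counts the maps
$V\setminus\{v_0\}\to\{1,\dots,X\}$ that send $S$ into $\{1,\dots,Y\}$.
Sorting them by fibers and using~\eqref{eq:shift} twice, we get
\[
M=\sum_\pi\Ex[(Y)_i\,(X-i)_{m-i}]
 =\sum_\pi k^i\,\Ex[(X)_{m-i}]=\sum_\pi k^in^{m-i}.
\]
Division by~\eqref{eq:total} gives the first formula.

For the second, put $\ell=n-k$. By~\eqref{eq:power},
\[
M=\sum_i\stir{k-1}{i}k^i\,\Ex[(Y+i)(Y+i+Z)^{\ell-1}].
\]
Insert $u(u+Z)^{\ell-1}=\frac1\ell\sum_j\binom\ell j j\,Z^{\ell-j}u^j$
with $u=Y+i$, and expand $(Y+i)^j$. This is~\eqref{eq:triple}.
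\qed
\end{Pf}

\subsection{CD for Subtours}

Following~\cite{Warme}, put
\begin{gather*}
\gamma(n,k)=2^{n-k}\alpha(k),\qquad
\beta(n,k)=\gamma(n,k)+b(n-k)\,d(k),\\
\mu(n,k)=\alpha(n)\,\gamma(n,k)-\beta(n,k)^2 .
\end{gather*}

\begin{theorem}[Warme]\label{th:cd}
With $t(n,k)$ as in~\eqref{eq:t}, the subtour
inequality~\eqref{eq:subtour} has
\[
d_w=\frac{(n-k)\,t(n,k)}{\Ex[X_n^{n-1}]}\sqrt{\frac{\alpha(n)}{\mu(n,k)}}.
\]
\end{theorem}
\begin{Pf}
By~\eqref{eq:cd}, it suffices to show that the two factors are
$\Ex[\sigma]$ and $1/\|\hat a\|$.

\emph{The mean slack.} Fix $s\in S$. Then $i-1$ counts the blocks of $\pi$
that avoid $s$ but meet $S$. The candidates $B$ for such a block are the
subsets of $V\setminus\{v_0,s\}$ that are not subsets of
$V\setminus(S\cup\{v_0\})$. These two sets have sizes $n-2$ and $n-k-1$.
Apply~\eqref{eq:touchard} to the partitions of the vertices left after
removing $B$ and $v_0$, and then the binomial theorem:
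\[
\sum_\pi(i-1)\,n^{m-1}=\sum_B\Ex[X_n^{\,n-1-|B|}]=t(n,k).
\]
By Lemma~\ref{lem:slack} the slacks of all trees add up to
$(1-k/n)\,t(n,k)$. Division by~\eqref{eq:total} gives the first factor.

\emph{The affine hull.} Let $c_e=|e|-1$. Every tree satisfies
$c\cdot x=n-1$, since its blocks partition $V\setminus\{v_0\}$.
Conversely, suppose $y\cdot x$ is constant on trees, and let $v\in e$. In
the ordinary star at $v$, the pairs inside $e$ can be replaced by $e$, so
$y_e=\sum_{u\in e\setminus\{v\}}y_{uv}$. Varying $v$ within a triple $e$
shows that adjacent pairs, and hence all pairs, have equal weight. Thus
$y$ is a multiple of $c$, and~\eqref{eq:proj} applies.

\emph{The norm.} Clearly $c\cdot c=\alpha(n)$. Write an edge meeting $S$
as $A\cup A'$, with $\emptyset\ne A\subseteq S$ and
$A'\subseteq V\setminus S$. Then $a_e=|A|-1$ and $c_e=a_e+|A'|$. Summing
over all such $A$ and $A'$ (singletons contribute zero) gives
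$a\cdot a=\gamma(n,k)$ and $a\cdot c=\beta(n,k)$. Hence
$\|\hat a\|^2=\mu(n,k)/\alpha(n)$. This is positive, because $a$ takes
both values 0 and 1 on pairs and so is not a multiple of $c$.
\qed
\end{Pf}

This completes the proof of the main result. The other hypergraph formulae
in Warme's summary take a few more lines each.

\subsection{EPR and CD for Non-Negativity Inequalities}

\begin{theorem}[Warme]
An edge $e$ of size $j$ has $C_e=j\,\Ex[X_n^{n-j}]/\Ex[X_n^{n-1}]$. The
inequality $x_e\ge0$ has $\EPR=1-C_e$ and, for $n\ge3$,
\[
d_w=C_e\sqrt{\frac{\alpha(n)}{\alpha(n)-(j-1)^2}}.
\]
\end{theorem}
\begin{Pf}
Take the root in $e$, and merge the block of $e$ into it. A tree
containing $e$ becomes a partition $\pi$ of $V\setminus e$ with an acyclic
parent map for $R=e$. By Lemma~\ref{lem:forest} and~\eqref{eq:touchard}
there are $\sum_\pi j\,n^{|\pi|-1}=\frac jn\Ex[X_n^{n-j}]$ of these. Divide
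by~\eqref{eq:total}, and use~\eqref{eq:cd} and~\eqref{eq:proj} with the
unit vector of $e$.
\qed
\end{Pf}

\subsection{Angles between Subtours}

\begin{theorem}[Warme]
For subtours $S_1,S_2$, let $p=|S_1\setminus S_2|$, $q=|S_2\setminus S_1|$
and $r=|S_1\cap S_2|$. The angle $\phi$ between their projected normals,
whose supplement is the interior angle, satisfies
\[
\cos\phi=\frac{\alpha(n)\,w-\beta(n,p+r)\,\beta(n,q+r)}
 {\sqrt{\mu(n,p+r)\,\mu(n,q+r)}},
\]
where
\[
w=2^{n-p-q-r}\big[d(p)d(q)+2^{p+q}\alpha(r)+b(p+q)d(r)+b(p)b(q)(2^r-1)\big].
\]
\end{theorem}
\begin{Pf}
By~\eqref{eq:proj} and the inner products already found, we need only show
that the two coefficient vectors have inner product $w$. Vertices outside
$S_1\cup S_2$ give the leading power of 2. Let an edge have $i$, $j$ and
$l$ vertices in $S_1\setminus S_2$, $S_2\setminus S_1$ and $S_1\cap S_2$.
The terms with $l=0$ add up to $d(p)d(q)$. For $l\ge1$ the product of the
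two coefficients is $(l-1)^2+(i+j)(l-1)+ij$, and these three summands give
the other three terms.
\qed
\end{Pf}

\section{Spanning Tree in Graph Polytope: $\STGP(n)$}
\label{sec:stgp}

$\STGP(n)$ is the convex hull of the incidence vectors of the spanning
trees of $K_n$. Any two adjacent edges can be exchanged in a suitable
tree, so its affine hull is the hyperplane $\sum_ex_e=n-1$.

\begin{theorem}[Warme]
For $2\le k<n$, a $k$-vertex subtour of $\STGP(n)$ has
\[
\EPR=(k/n)^{k-1},\qquad d_w^2=\frac{2(k-1)(n-1)(n-k)}{k\,n\,(n+k-1)}.
\]
\end{theorem}
\begin{Pf}
Ordinary trees are those whose blocks are singletons, so
Lemma~\ref{lem:slack} applies with $i=k$. It gives EPR and
$\Ex[\sigma]=(k-1)(n-k)/n$. By~\eqref{eq:proj},
\[
\|\hat a\|^2=\binom k2-\binom k2^2\Big/\binom n2
 =\binom k2\frac{(n-k)(n+k-1)}{n(n-1)}.
\]
Now use~\eqref{eq:cd}.
\qed
\end{Pf}

In this special case the binomial law can also be deduced from the
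transfer current theorem of Burton and Pemantle~\cite{BP}.

\section{Validation}
\label{sec:validation}

Two cases are small enough to check by hand. For $n=4$ there are 29 trees:
16 ordinary ones, 12 made of a triple and a pair, and the single edge $V$.
A subtour with $k=2$ is tight on $8+8+1=17$ of them and has slack 1 on the
other 12. We have $\Ex[X_4^3]=116$, $M=34$ and $t(4,2)=24$, so the
formulae give $\EPR=17/29$ and $\Ex[\sigma]=12/29$, as they should.

For the comb on six vertices, three 4-sets have $\kappa=12$ and twelve
have $\kappa=4$. Thus $B=84$, which is the value at $n=6$ of Warme's
polynomial $12n^2-96n+228$ for the smallest combs.

\section{Conclusion}
\label{sec:conclusion}

Both subtour indicators come from the distribution of the slack, and that
distribution is binomial once the partition of the tree is fixed. The
Poisson moments in Warme's formulae arise because a partition $\pi$
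carries $n^{|\pi|-1}$ trees. We have no counterpart of
Lemma~\ref{lem:slack} for tours, and the EPR of combs, left open
in~\cite{Warme}, is not settled here.

\end{document}
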